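# A STRETCHED-EXPONENTIAL LOWER BOUND FOR COMBINATORIAL ALGORITHMS ON LP-TYPE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LP-type problem retains from a linear program only the way in which the optimal value responds when variables are held at zero or released. Basis-regular problems of dimension $m$ with at most $2m$ indices can be solved with an expected $\exp(O(\sqrt{m\log m}))$ violation tests and basis computations. We prove that every randomized algorithm needs $2^{\Omega(m^{1/4})}$ such operations in the worst case, even if it may evaluate any set of at most $m+1$ indices. The best bound previously known to us was $m^{\Omega(\log m)}$. The hard problems are abstract, and, as the standard definition permits, a set may have several bases.

## 1. Introduction

Let $E=\{1,\dots,N\}$, where $N=m+n$, and let real coefficients $a_{ij}$ be given. Each subset $G$ of $E$ determines a linear program.

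*Problem $G$:* Maximize $\bar y=a_{00}-\sum_j a_{0j}y_{m+j}$ subject to

$$y_i=a_{i0}-\sum_j a_{ij}y_{m+j}\quad(i=1,\dots,m),\qquad y_k\ge 0\ \ (k\in G),\qquad y_k=0\ \ (k\notin G).$$

These are the mixed forms of Rockafellar [14] with $K_0=G$, $K_1=\emptyset$ and $K_2=E\setminus G$. Write $w(G)$ for the maximum, with $w(G)=-\infty$ if the constraints are inconsistent. Suppose that Problem $E$ is bounded and that each of its feasible vectors has at least $m$ positive components. Then, for $F\subseteq G\subseteq E$ and $h\in E$,

$$w(F)\le w(G),\tag{1}$$

$$-\infty<w(F)=w(G)<w(G+h)\quad\text{implies}\quad w(F)<w(F+h).\tag{2}$$

Here $G+h$ stands for $G\cup\{h\}$.

Any set function satisfying (1) and (2) is called an *LP-type problem* [11, 16]. An index $h$ *violates* $G$ if $w(G+h)>w(G)$. A *basis* is a set of finite value all of whose proper subsets have smaller value. It is a *basis of $G$* if it is contained in $G$ and has the value $w(G)$. The *dimension* is the largest size of a basis. A problem of dimension $m$ is *basis-regular* if every basis of a set with at least $m$ elements has exactly $m$ elements. To solve the problem is to find a basis of $E$.

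Algorithms in this framework use two operations. The *violation test* decides whether $h$ violates a basis $B$, and the *basis computation* finds a basis of $B+h$. For the linear program above, the first reads a sign in the top row of a tableau, and the second performs the ratio test and the pivot. They correspond to Steps 2.1 and 2.2 of [14].

We allow a stronger operation. In an *inspection* the algorithm names any set $G$ with $|G|\le m+1$, and it is told $w(G)$ and all the violators of $G$. A violation test takes one inspection. A basis computation takes at most $m+2$, since one can try to delete the indices of $B+h$ in turn. Some limit on $|G|$ is necessary, or the same deletions could be applied to $E$ itself.

The purpose of this paper is to show that (1) and (2) admit no polynomial or quasi-polynomial algorithm.

**THEOREM 1.** *For every sufficiently large $m$ there are an $n\le m^{3/4}$ and a probability distribution on basis-regular LP-type problems of dimension $m$ with $m+n$ indices for which the following holds. Let*

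$$T=2^{m^{1/4}/10}.$$

*Any algorithm, randomized or not, that makes at most $T$ rounds of at most $T$ simultaneous inspections finds a basis of $E$ with probability at most $1/T$.*

No restriction is placed on the memory or the computing time of the algorithm. By Markov's inequality, an algorithm that always solves basis-regular problems needs an expected $2^{\Omega(m^{1/4})}$ violation tests and basis computations on one of them. The bound holds a fortiori for general LP-type problems and for violator spaces [6].

Subexponential pivoting algorithms were discovered by Kalai [7] and by Matoušek, Sharir and Welzl [11]. The algorithm of [11] solves basis-regular problems with $N\le 2m$ in an expected $\exp(O(\sqrt{m\log m}))$ operations. The randomized complexity of these problems is therefore $\exp(m^{\Theta(1)})$, with an exponent between $1/4$ and $1/2+o(1)$.

Lower bounds of this shape were known for particular algorithms [4, 10]. Gärtner [5] proved an exponential bound for deterministic algorithms with a weaker oracle. For arbitrary algorithms, the work has concerned unique sink orientations of cubes, of which the acyclic ones are special LP-type problems. Polynomial lower bounds were obtained by Schurr and Szabó [15] and by Batziou, Fearnley, Hollender and Savani [2]. Recently Baligács, Disser and Mosis [1] proved a randomized bound of $m^{\Omega(\log m)}$ in the acyclic case.

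From [1, 2, 15] we take the idea that a randomly planted set stays hidden as long as every answer contains many violators. In [1] the guaranteed number of violators shrinks by a constant factor at each level of a recursion, which limits the depth to $O(\log m)$. In our construction it shrinks by a small additive amount, and the depth is a power of $m$.

In our problems a set may have several bases, as happens in a linear program with zeros in the top row. We do not obtain the bound for problems with unique bases, for unique sink orientations, or for oriented matroid programs. Nor does it apply to algorithms that use the coefficients of a linear program, among which there is now a strongly polynomial one, due to OpenAI (see [9]).

## 2. Problems built on a binary counter

Fix $\ell\ge1$ and put $L=2^\ell-1$. The integers $1,\dots,L$ are called *stages*. The *level* $\nu(\sigma)$ of a stage is the largest $j$ such that $2^j$ divides $\sigma$. Put

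$$\sigma^+=\sigma+2^{\nu(\sigma)}.$$

Either $\sigma^+=L+1$, or $\sigma^+$ is a stage of higher level than $\sigma$. The stages $\sigma,\sigma^+,\sigma^{++},\dots$ form the *chain* of $\sigma$.

For $0\le\tau\le L$, let $P(\tau)$ be the set of positive integers of the form $2^j\lfloor\tau/2^j\rfloor$ with $j\ge0$. Then $P(0)=\emptyset$, $|P(\tau)|\le\ell$, and $\tau\in P(\tau)$ for $\tau>0$. These are the two index sequences of Fenwick's tree [3].

Suppose that each stage $\sigma$ has been given a set $Z_\sigma\subseteq E$, its *reserve*, and a nonempty list of subsets of $E$, its *keys*. We define by downward recursion what it means to *pass* a stage. No set passes $L+1$, and

$$G\text{ passes }\sigma\iff G\cup Z_\sigma\text{ contains a key of }\sigma,\ \text{ or }\ G\cup Z_\sigma\text{ passes }\sigma^+.\tag{3}$$

With the convention $Z_{L+1}=E$, let

$$\tau(G)=\max\{\tau\in\{0,\dots,L\}: G\text{ passes every stage in }P(\tau)\},\tag{4}$$

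$$V(G)=E\setminus\bigl(G\cup Z_{\tau(G)+1}\bigr),\tag{5}$$

$$w(G)=(N+1)^2\,\tau(G)-(N+1)\,|V(G)|+\min\{|G|,m\}.\tag{6}$$

Comparing values of $w$ is the same as comparing the triples $(\tau(G),-|V(G)|,\min\{|G|,m\})$ lexicographically. Since $E$ contains every key, $\tau(E)=L$.

**THEOREM 2.** *For any choice of reserves and keys, (6) defines an LP-type problem. The set of violators of $G$ is $V(G)$ if $|G|\ge m$, and $E\setminus G$ if $|G|<m$. Suppose in addition that*

$$\text{every reserve has at least } n \text{ indices outside any union of at most }\ell\text{ keys.}\tag{7}$$

*Then the problem is basis-regular of dimension $m$.*

The keys in (7) may belong to any stages. Both theorems are proved in §4.

## 3. Statement of the construction

Let $m$ be large.

*Step 1.* Set

$$\ell=\lfloor (m/6912)^{1/4}\rfloor,\qquad s=72\ell^2,\qquad r=2\ell s,\qquad n=r+1,\qquad N=m+n,$$

$$p=\frac1{24\ell},\qquad \delta=\frac{4r}{N},\qquad t_j=2s(\ell-j)\quad(j=0,\dots,\ell).$$

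Then $n\le m^{3/4}$, $N=O(\ell^4)$ and $N\ge 6912\,\ell^4=48\ell r$. We shall use the relations

$$t_0=r,\qquad ps=3\ell,\qquad \delta r\le s/6,\qquad p\delta N=s/3,\qquad 2pr=s/6.\tag{8}$$

*Step 2.* For each stage $\sigma$, form $Z_\sigma$ by including each index with probability $\delta$.

*Step 3.* Give each stage of level $j$ a list of

$$M_j=\bigl\lceil 2N(1-p)^{-t_{j+1}}\bigr\rceil\le 3N(1-p)^{-t_{j+1}}$$

keys. Form each key by including each index with probability $p$. All choices in Steps 2 and 3 are independent.

*Step 4.* Accept the outcome if the following conditions hold, and otherwise return to Step 2.

(a) For each stage $\sigma$, every set omitting at most $t_{\nu(\sigma)+1}$ indices of $E$ contains a key of $\sigma$.

(b) Every reserve has at least $2r$ indices.

(c) Every key meets each of $Z_1,\dots,Z_L$ in fewer than $2s$ indices.

The distribution in Theorem 1 is that of the function (6) for the accepted outcome.

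*Remark 1.* An inspected set omits at least $t_0$ indices, too many to pass a stage about which nothing is known. Once $Z_\sigma$ has been discovered, the algorithm can move its omissions into $Z_\sigma$ and pass $\sigma$. A set that fails a stage of level $j$ must, by (a), omit more than $t_{j+1}$ indices outside the reserve. That is enough to conceal all the higher stages of the chain. The stages must therefore be discovered one at a time.

*Remark 2.* There are exponentially many stages, but at most $\ell$ keys are needed to hold the counter at any position. When a carry occurs, the keys for the lower digits are released. This keeps the dimension below $N-r$.

*Remark 3.* The value (6) records that a stage has been passed without recording which key was used. It is here that we use the freedom for a set to have several bases. For a linear program such ties can be removed by perturbation. For LP-type problems their removal may force the dimension up, as Matoušek and Škovroň [12] showed.

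## 4. Justification of the construction

We first verify that (6) is a problem of the required kind, and then estimate what an algorithm can learn about it.

**LEMMA 1.** *Let $0\le\tau<\tau'\le L$. Then $P(\tau+1)\subseteq P(\tau)\cup\{\tau+1\}$, and $P(\tau')$ contains a member of the chain of $\tau+1$.*

*Proof.* If $2^j$ divides $\tau+1$, rounding $\tau+1$ down to a multiple of $2^j$ leaves it unchanged. Otherwise it gives the same result as rounding $\tau$. This proves the first assertion.

Let $j$ be the highest binary position in which $\tau$ and $\tau'$ differ, and put $\sigma=2^j\lfloor\tau'/2^j\rfloor$. Then $\sigma\in P(\tau')$ and $\sigma-2^j<\tau+1\le\sigma$. If $\sigma-2^j<\alpha<\sigma$, then $\nu(\alpha)<j$. Thus $\sigma$ is a multiple of $2^{\nu(\alpha)}$ exceeding $\alpha$, and so $\alpha^+\le\sigma$. The chain of $\tau+1$ therefore reaches $\sigma$. ∎

**LEMMA 2.** (i) *If $G$ passes $\sigma$, so does every superset of $G$.*

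(ii) *If $G$ passes $\sigma^+$, it passes $\sigma$.*

(iii) *If $G$ passes $\sigma$, there is a key $K$, of some stage, such that $G\cap K$ passes $\sigma$.*

*Proof.* Part (i) follows from (3) by downward induction on $\sigma$, and (ii) follows from (i) and (3).

For (iii) we use downward induction again. If $G\cup Z_\sigma$ contains a key $K$ of $\sigma$, then so does $(G\cap K)\cup Z_\sigma$. Otherwise $G\cup Z_\sigma$ passes $\sigma^+$, and there is a key $K$ such that $(G\cup Z_\sigma)\cap K$ passes $\sigma^+$. By (i), its superset $(G\cap K)\cup Z_\sigma$ also passes $\sigma^+$. In both cases $G\cap K$ passes $\sigma$. ∎

*Proof of Theorem 2.* Let $F\subseteq G$. Lemma 2(i) gives $\tau(F)\le\tau(G)$, and in case of equality $V(F)\supseteq V(G)$. The last term of (6) is also monotone. Hence (1) holds.

Put $\bar G=G\cup Z_{\tau(G)+1}$. We claim that

$$\tau(\bar G)=\tau(G).\tag{9}$$

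Write $\tau=\tau(G)$; the claim is clear if $\tau=L$. If $\tau<L$, then $G$ fails $\tau+1$, since otherwise it would pass all of $P(\tau+1)$ by Lemma 1. The right side of (3) for the stage $\tau+1$ is the same for $G$ and $\bar G$, so $\bar G$ fails $\tau+1$ too. By Lemma 2(ii), $\bar G$ fails every member of the chain of $\tau+1$. By Lemma 1 it then fails a member of $P(\tau')$ for each $\tau'>\tau$. This proves (9).

If $|G|<m$, every $h\notin G$ increases the last term of (6) and is a violator. Let $|G|\ge m$. Adding an index of $V(G)$ either increases $\tau$, or keeps $\tau$ and decreases $|V|$, so that index is a violator. If $h\notin V(G)$, then $G\subseteq G+h\subseteq\bar G$. By (9) and monotonicity, all three terms of (6) are then unchanged. The violators are therefore as stated.

Now suppose that $F\subseteq G$ and $w(F)=w(G)$, so that the two triples agree. If $|F|<m$, their last entries show that $F=G$. If $|F|\ge m$, then $V(F)\supseteq V(G)$, and these sets have the same size. In both cases $F$ and $G$ have the same violators, which gives (2).

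Finally assume (7), and let $|G|>m$ and $\tau=\tau(G)$. For each stage of $P(\tau)$ choose a key as in Lemma 2(iii). Let $Z=Z_{\tau+1}$ if $\tau<L$, and $Z=Z_1$ if $\tau=L$. In both cases $Z\subseteq Z_{\tau+1}$.

By (7), $Z$ has at least $n$ indices outside the chosen keys. Since $G$ omits at most $n-1$ indices, one of these, say $k$, lies in $G$. The set $G\setminus\{k\}$ still passes all of $P(\tau)$, so it has the same $\tau$ as $G$. It has the same $V$ because $k\in Z_{\tau+1}$, and it has at least $m$ elements. Its value is thus $w(G)$, and $G$ is not a basis.

On the other hand, the last term of (6) shows that every set with at most $m$ elements is a basis. It also shows that a set with fewer than $m$ elements cannot have the value of a set with at least $m$. Hence the problem is basis-regular of dimension $m$. ∎

Conditions (b) and (c) imply (7), because $2r-\ell(2s-1)\ge r+1=n$. Every accepted outcome is therefore a problem of the kind required in Theorem 1.

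Until the end of this section, probabilities refer to a single execution of Steps 2 and 3, without conditioning on acceptance. We use two Chernoff bounds [13, Chapter 4]. If $X$ is a sum of independent zero-one variables with mean $\mu$, then

$$\Pr[X\ge x]\le2^{-x}\quad\text{for }x\ge6\mu,\qquad\qquad\Pr[X\le\mu/2]\le e^{-\mu/8}.\tag{10}$$

**LEMMA 3.** *For large $m$, the outcome is accepted with probability at least $1/2$.*

*Proof.* A set omitting at most $t_{j+1}$ indices contains a given random key with probability at least $(1-p)^{t_{j+1}}$. It contains none of $M_j$ independent keys with probability at most $e^{-2N}$. Hence (a) fails with probability at most $2^{\ell+N}e^{-2N}$.

A reserve has mean size $4r$, so (b) fails with probability at most $2^\ell e^{-r/2}$.

The intersection of a key and a reserve has mean size $s/3$. By (10) it has size at least $2s$ with probability at most $4^{-s}$. Since $(1-p)^{-1}\le e^{2p}$, we have $M_j\le3Ne^{2pr}=3Ne^{s/6}$. Hence (c) fails with probability at most $4^\ell\cdot3Ne^{s/6}\,4^{-s}$.

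All three bounds tend to zero. ∎

Put $\varepsilon=4Ne^{-3\ell}$. We call the reserve and keys of a stage its *data*. By (3), whether a given set passes $\sigma$ depends only on the data of the chain of $\sigma$.

**LEMMA 4.** *Let $\sigma$ be a stage of level $j$, and let $G$ be a fixed set omitting at least $t_j$ indices. Then $G$ passes $\sigma$ with probability at most $(\ell-j)\varepsilon$.*

*Proof.* We use downward induction on $j$. By Lemma 2(i) we may enlarge $G$ until it omits exactly $t_j$ indices. The number of these that fall in $Z_\sigma$ has mean at most $\delta r\le s/6$. By (10) it is at least $s$ with probability at most $2^{-s}\le Ne^{-3\ell}$.

Fix a reserve $Z_\sigma$ for which this number is less than $s$. Then $H=G\cup Z_\sigma$ omits at least $t_j-s=t_{j+1}+s$ indices. The probability that $H$ contains a key of $\sigma$ is at most

$$M_j(1-p)^{t_{j+1}+s}\le3Ne^{-ps}=3Ne^{-3\ell}.$$

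If $\sigma^+=L+1$, then $H$ does not pass $\sigma^+$; this is always the case when $j=\ell-1$. Otherwise $\nu(\sigma^+)\ge j+1$, so $H$ omits at least $t_{\nu(\sigma^+)}$ indices. The data of the chain of $\sigma^+$ are independent of $Z_\sigma$. By induction, $H$ passes $\sigma^+$ with probability at most $(\ell-j-1)\varepsilon$. Adding the three estimates proves the lemma. ∎

For $0\le q<L$, define *$q$-passing* by the recursion (3), with the change that no set $q$-passes a stage greater than $q$. Let $\tau_q(G)$ be the corresponding value of (4). It is at most $q$, and it depends only on the data of stages $1,\dots,q$.

The *$q$-answer* to an inspection of $G$ is the value and the set of violators computed from (5), (6) and Theorem 2, with $\tau_q(G)$ in place of $\tau(G)$. It depends only on the data of stages $1,\dots,q+1$. It is the true answer whenever $\tau_q(G)=\tau(G)$.

**LEMMA 5.** *Fix data for stages $1,\dots,q$ that satisfy condition* (a) *at those stages, and fix a set $G$ with $|G|\le m+1$. Then, over the choice of the remaining data,*

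$$\Pr[\tau(G)\ne\tau_q(G)]\le2^\ell\ell\varepsilon.$$

*Proof.* A set that $q$-passes a stage also passes it. It is thus enough to show, for each stage $\sigma$ that $G$ does not $q$-pass, that $G$ passes $\sigma$ with probability at most $\ell\varepsilon$.

If $\sigma>q$, this follows from Lemma 4, since $G$ omits at least $n-1=t_0$ indices.

Let $\sigma\le q$. Let $\sigma=\sigma_0<\dots<\sigma_i$ be the members of its chain that do not exceed $q$, and put

$$H=G\cup Z_{\sigma_0}\cup\dots\cup Z_{\sigma_i}.$$

This set is determined by the fixed data. Since $G$ does not $q$-pass $\sigma$, the first alternative in (3) fails at each of $\sigma_0,\dots,\sigma_i$ as the recursion is unfolded. In particular $H$ contains no key of $\sigma_i$, and $G$ passes $\sigma$ exactly when $H$ passes $\sigma_i^+$.

The latter is impossible if $\sigma_i^+=L+1$. Otherwise (a) shows that $H$ omits more than $t_{\nu(\sigma_i)+1}\ge t_{\nu(\sigma_i^+)}$ indices. As $\sigma_i^+>q$, none of the data of its chain have been fixed, and Lemma 4 applies to $H$. ∎

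*Proof of Theorem 1.* We reveal one stage per round, in the manner of the lower bounds for parallel search in [8]. Since $6912^{1/4}<10$, we have $T\le2^{\ell-2}$ for large $m$.

By fixing its random choices, we may assume that the algorithm is deterministic. We may also assume that, whatever answers it receives, it respects its budget and outputs a set of $m$ indices. Count the output as one further round with a single inspection. There are then at most $2^{\ell-2}+1<L$ rounds and at most $4^\ell$ inspections.

Consider the fictitious run in which the inspections of round $q+1$ receive their $q$-answers, for $q=0,1,\dots$. By induction on $q$, the sets inspected in round $q+1$ are determined by the data of stages $1,\dots,q$. If the outcome is accepted, those data satisfy (a). Apply Lemma 5 to each inspection in turn, conditioning on these data. The probability that the outcome is accepted and that $\tau(G)\ne\tau_q(G)$ for some $G$ inspected in some round $q+1$ is at most

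$$4^\ell\cdot2^\ell\ell\varepsilon=4N\ell\,(8/e^3)^\ell\le4N\ell\,(2/5)^\ell.$$

If there is no such discrepancy, the true run coincides with the fictitious one. Its output $B$ then satisfies $\tau(B)=\tau_q(B)\le q<L=\tau(E)$, where $q+1$ is the last round. Hence $B$ is not a basis of $E$.

By Lemma 3, the probability of success conditional on acceptance is therefore at most $8N\ell(2/5)^\ell$. Since $N=O(\ell^4)$, this is at most $2^{-\ell}\le1/T$ for large $m$. ∎

## 5. Example

The following problem is much too small to be hard, but it shows a carry of the counter. Take $\ell=2$, $m=4$ and $E=\{1,\dots,6\}$, with one key per stage.

| stage $\sigma$ | $\sigma^+$ | $P(\sigma)$ | reserve | key |
|---|---|---|---|---|
| 1 | 2 | $\{1\}$ | $\{5,6\}$ | $\{1\}$ |
| 2 | 4 | $\{2\}$ | $\{3,4\}$ | $\{2,5\}$ |
| 3 | 4 | $\{2,3\}$ | $\{1,6\}$ | $\{3,4\}$ |

A set passes stage 3 if it contains $\{3,4\}$, and stage 2 if it contains $\{2,5\}$. It passes stage 1 if it contains 1 or 2; the second possibility comes from the last clause of (3).

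Condition (7) does not hold here, but regularity can be seen directly. A set with five or more elements has $\tau\ge1$. It keeps its value on deleting 3 or 4 if $\tau=1$, and on deleting 1 or 6 if $\tau\ge2$. One sequence of pivots is the following.

| basis | $\tau$ | violators | entering | leaving |
|---|---|---|---|---|
| $\{3,4,5,6\}$ | 0 | $\{1,2\}$ | 1 | 3 |
| $\{1,4,5,6\}$ | 1 | $\{2\}$ | 2 | 1 |
| $\{2,4,5,6\}$ | 2 | $\{3\}$ | 3 | 6 |
| $\{2,3,4,5\}$ | 3 | $\emptyset$ | | |

At the first pivot either 3 or 4 could leave, so $\{1,3,4,5,6\}$ has two bases. The second pivot is the carry, at which index 1, the key of stage 1, is released. The last basis has no violators and is a basis of $E$.
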